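# Lexicographic Linear Reinforcement Learning with Switching Priorities: A Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for Reinforcement Learning (RL) with lexicographic rewards assume that one ranking of the $m$ objectives holds throughout the episode. They are polynomial in the horizon $H$ for every value of the trade-off parameter $\lambda$. We ask whether this remains true when the ranking varies with the state or the step, within a set $\Sigma$ of orders. We associate with $\Sigma$ a spectral radius $\rho$ and prove that $\sqrt K$ regret over $K$ episodes, with polynomial dependence on $H$, is attainable in linear MDPs **if and only if $\lambda\rho\le 1$**. Below this threshold, the problem reduces to single-objective RL at a cost independent of $H$. At the threshold, an extra polynomial factor in $H$ is necessary and sufficient. Above it, every algorithm has linear regret for exponentially many episodes, even with four states, two actions and known rewards. For unrestricted rankings the threshold is $\lambda=1/(m-1)$. For two objectives and fixed $\lambda\ge1$, the minimax regret for large $K$ is $(\lambda+\sqrt{\lambda^2-1})^H\sqrt K$, up to logarithms and factors polynomial in $H$ and the feature dimension.

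## 1. Introduction

Lexicographic rewards let a designer rank objectives without weighting them. Xue et al. (2025) introduced regret minimization with such rewards in linear Markov Decision Processes (MDPs). They assume that a unit loss on a higher objective buys at most $\lambda$ units of a lower one. Their bound for objective $i$ is $\widetilde O(\Lambda^i(\lambda)\sqrt{d^2H^4K})$, where $d$ is the feature dimension and $\Lambda^i(\lambda)=1+\lambda+\dots+\lambda^{i-1}$.

In that model, rewards and transitions vary during an episode, but the ranking does not. In applications the ranking often does: a vehicle puts travel time first on a highway and pedestrian safety first in town. Planning with such rankings has been studied (Wray et al., 2015; Rustagi et al., 2025). To our knowledge, the corresponding learning question has not been asked:

*Does a bounded trade-off still permit efficient learning when priorities switch within an episode?*

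Under one ranking, an error passes only from higher objectives to lower ones, so the series $\Lambda^i(\lambda)$ terminates. Under several rankings, an error can return to the objective where it began. We determine exactly when this feedback prevents efficient learning. Our contributions are as follows.

- We define a number $\rho\in[0,m-1]$ for every set of orders. When $\lambda\rho<1$, we reduce the problem to single-objective RL, losing an explicit factor $\kappa$. We show that this factor is necessary for long horizons, up to $O((1+\lambda)^2m^2)$.
- We give an algorithm with $\sqrt K$ regret for every $\lambda$. Its regret is polynomial in $H$ even at $\lambda\rho=1$, where the reduction breaks down.
- We prove an exponential lower bound for every set of orders with $\lambda\rho>1$.
- For two objectives, we identify the exact base of the exponential, $\gamma_\lambda=\lambda+\sqrt{\lambda^2-1}$.

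*Table 1.* Regret for large $K$, omitting logarithms and constants. Section 5 gives the precise conditions.

| Result | Orders | Regime | Upper bound | Lower bound |
|---|---|---|---|---|
| Xue et al. (2025) | One | Any $\lambda$ | $\Lambda^i(\lambda)\sqrt{d^2H^4K}$ | None |
| Theorems 1, 3 | Any set | $\lambda\rho<1$ | $\kappa\sqrt{d^2H^3K}$ | $\min\{\kappa,H\}\sqrt{H^3K}$ |
| Theorems 2, 3 | Any set | $\lambda\rho=1$ | $H^m\sqrt{d^3H^4K}$ | $H\sqrt{H^3K}$ |
| Theorems 2, 3 | Any set | $\lambda\rho>1$ | $e^{O(H)}\sqrt{d^3K}$ | $e^{\Omega(H)}\sqrt K$ |
| Theorem 4 | Both, $m=2$ | $\lambda\ge1$ | $\gamma_\lambda^{H}\sqrt{d^3H^8K}$ | $\gamma_\lambda^{H-3}\sqrt K$ |

## 2. Related Work

### 2.1. Linear Reinforcement Learning

For a linear MDP with scalar rewards in $[0,1]$, LSVI-UCB has regret $\widetilde O(\sqrt{d^3H^4K})$ with high probability (Jin et al., 2020). For known rewards, LSVI-UCB++ improves this to $\widetilde O(\sqrt{d^2H^3K}+d^7H^8)$ (He et al., 2023, Theorem 5.1). We use both as black boxes below the threshold. Our own algorithm uses the covering argument of Jin et al. and, like that of He et al., keeps upper and lower value estimates. The factor $\sqrt{H^3K}$ in our lower bounds comes from the waiting-state construction of Domingues et al. (2021).

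### 2.2. Multi-objective Reinforcement Learning

Learning under one lexicographic order has been studied in MDPs (Gábor et al., 1998; Skalse et al., 2022) and in bandits (Hüyük & Tekin, 2021). The closest regret analysis is that of Xue et al. (2025). For matrix bandits, Xue et al. (2026) scalarize with weights $(1+\lambda)^{m-i}$. These are the one-order case of the weights in Theorem 1.

Wray et al. (2015) introduced state-dependent orders together with lexicographic value iteration. Our benchmark is the finite-horizon, zero-slack analogue of their solution. Rustagi et al. (2025) study planning with context-dependent orders. Neither work considers regret.

Switching priorities also resemble a game in which players move in turn. Our hard instances share the unravelling behavior of the centipede game (Rosenthal, 1981). Bai et al. (2021) showed that near-ties can make exact Stackelberg values impossible to estimate. A bounded trade-off rules out that discontinuity, and the obstruction found here builds up over the horizon.

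## 3. Preliminaries

**Notation.** Write $[N]=\{1,\dots,N\}$, $[s]_+=\max\{s,0\}$ and $\Lambda^n(s)=\sum_{t=0}^{n-1}s^t$. The unit vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are coordinatewise, and $\|\phi\|_{U^{-1}}^2=\phi^\top U^{-1}\phi$. Throughout, $m\ge2$ and $\lambda>0$.

**The Model.** A linear multi-objective MDP has states $\mathcal S$, finitely many actions $\mathcal A$, deterministic rewards $r_h(x,a)\in[0,1]^m$, and known features $\phi(x,a)\in\mathbb R^d$, with
$$\mathbb P_h(\cdot|x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle,\qquad r_h^i(x,a)=\langle\phi(x,a),\theta_h^i\rangle .$$
We normalize so that $\|\phi\|\le1$, $\|\theta^i_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\sup|f|$. The value of a policy $\pi$ is the vector $V^\pi_h(x)\in\mathbb R^m$.

Let $\Sigma$ be a nonempty set of total orders on $[m]$. We write $j\succ_\sigma i$ if $\sigma$ ranks $j$ above $i$. Every pair $(x,h)$ has a known order $\sigma_h(x)\in\Sigma$.

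**Definition 1 (Lexicographically Optimal Policy).** *Set $V^*_{H+1}=0$ and $Q_h^*=r_h+\mathbb P_hV^*_{h+1}$. Let $\pi_*(x,h)$ maximize $Q_h^*(x,\cdot)$ lexicographically in the order $\sigma_h(x)$, and set $V_h^*(x)=Q_h^*(x,\pi_*(x,h))$.*

Each decision thus respects the current priorities, given that later decisions respect theirs. Ties do not affect $V^*$. With one order, this is the usual optimal policy.

**The Learning Process.** In episode $k$, the agent chooses $\pi_k$, starts at $x_{k,1}$, and observes its trajectory and rewards. The regret $R^i(K)$ is the $i$-th coordinate of $\sum_{k=1}^K(V_1^*-V_1^{\pi_k})(x_{k,1})$. With gap vectors $\Delta_h(x,a)=V_h^*(x)-Q_h^*(x,a)$, telescoping gives
$$V_1^*(x)-V_1^\pi(x)=\mathbb E_\pi\Big[\sum_{h=1}^H\Delta_h(x_h,a_h)\,\Big|\,x_1=x\Big].\tag{1}$$

**Assumption 1.** *For all $(x,a,h)$, we have $\Delta_h(x,a)\in C_{\sigma_h(x)}$, where*
$$C_\sigma=\Big\{u\in\mathbb R^m:\ -u_i\le\lambda\max_{j\succ_\sigma i}u_j\ \text{ for all } i\Big\},\qquad \max\emptyset=0.$$

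This is the trade-off inequality of Xue et al. (2025), imposed only on the true $Q^*$. They formulate it for surrogate continuation values and apply it to estimated ones. All our bounds concern the version stated here.

The basic trades allowed by $\sigma$ are
$$g_j^\sigma=e_j-\lambda\sum_{i\prec_\sigma j}e_i .$$
The set $C_\sigma$ contains $\mathbb R_+^m$ and each $g_j^\sigma$, and it is closed under nonnegative scaling. Its nonzero elements are lexicographically positive for $\sigma$.

Let $A_\sigma$ be the matrix with $(A_\sigma)_{ji}=1$ if $j\succ_\sigma i$, and $0$ otherwise. The *safe weights* for $\sigma$ are
$$W_\sigma=\{v:\ v\ge\lambda A_\sigma v\}=\{v:\ \langle v,g_j^\sigma\rangle\ge0\text{ for all }j\}.$$
Induction from the lowest objective shows that $W_\sigma\subseteq\mathbb R^m_+$.

**Definition 2 (Priority Radius).** *Let $\mathcal P$ consist of all matrices whose $j$-th row, for each $j$, is the $j$-th row of some $A_\sigma$ with $\sigma\in\Sigma$. Different rows may use different orders. The priority radius $\rho$ is the largest spectral radius of a matrix in $\mathcal P$. When $\lambda\rho<1$, define*
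$$\kappa=\max_{A\in\mathcal P}\mathbf 1^\top(I-\lambda A)^{-1}\mathbf 1,\qquad w=(I-\lambda A_\star)^{-1}\mathbf 1,$$
*where $A_\star$ attains the maximum.*

Matrix families with independently chosen rows are well studied (Blondel & Nesterov, 2009). The following cases illustrate the definition.

- One order gives $\rho=0$ and $\kappa=\Lambda^m(1+\lambda)$.
- Any two distinct orders disagree on some pair, which forces $\rho\ge1$.
- An order on three objectives and its reverse give $\rho=(1+\sqrt5)/2$.
- If every objective comes first in some order, then $\rho=m-1$ and $\kappa=m/(1-(m-1)\lambda)$.

## 4. Algorithm

When $\lambda\rho<1$, it suffices to run a single-objective algorithm on the reward $\langle w,r_h\rangle/\kappa\in[0,1]$. For general $\lambda$, we propose Frame-based Lexicographic RL (FLRL), which tracks several scalarizations and converts among them when the order changes.

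**Initialization.** FLRL takes the following object as input.

**Definition 3 (Frame).** *Let $Z\subset\mathbb R_+^m$ be a finite set containing $e_1,\dots,e_m$, and put $Z_\sigma=Z\cap W_\sigma$. For $\gamma\ge1$, we call $Z$ a $\gamma$-frame if, for every $\sigma\in\Sigma$, every $z\in Z$ has an expansion*
$$z=\sum_{v\in Z_\sigma}c_\sigma(z,v)\,v\qquad\text{with}\qquad\sum_{v\in Z_\sigma}|c_\sigma(z,v)|\le\gamma .$$

Let $B=\max_{z\in Z}\|z\|_1$, and let $\operatorname{clip}$ denote projection onto $[0,BH]$. Write $\phi_{k,h}=\phi(x_{k,h},a_{k,h})$.

---

**Algorithm 1** Frame-based Lexicographic RL

**Input:** a frame $Z$ and a radius $\beta$. In each episode $k=1,\dots,K$:

1. Set $V^\pm_{H+1,z}=0$ for all $z\in Z$.
2. For $h=H,\dots,1$, compute the following for all $z\in Z$ and both signs:
   - $U_{k,h}=I+\sum_{\tau<k}\phi_{\tau,h}\phi_{\tau,h}^\top$ and $b_h(x,a)=\beta\|\phi(x,a)\|_{U_{k,h}^{-1}}$.
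   - $\hat\psi^\pm_{h,z}=U_{k,h}^{-1}\sum_{\tau<k}\phi_{\tau,h}\big(\langle z,r_{\tau,h}\rangle+V^\pm_{h+1,z}(x_{\tau,h+1})\big)$.
   - $Q^\pm_{h,z}(x,a)=\operatorname{clip}\big(\langle\phi(x,a),\hat\psi^\pm_{h,z}\rangle\pm b_h(x,a)\big)$.
   - $V^\pm_{h,z}(x)$ and $\pi_k(x,h)$, the outputs of Algorithm 2 on $\sigma_h(x)$ and $\{Q^\pm_{h,z}(x,\cdot)\}_{z\in Z}$.
3. Execute $\pi_k$ and record the trajectory.

---

**Algorithm 2** Soft Action Elimination

**Input:** an order $\sigma$ and bounds $Q_z^\pm(a)$.

1. For $v\in Z_\sigma$, set $S_v^-=\max_aQ_v^-(a)$.
2. Set $\operatorname{pen}(a)=\max_{v\in Z_\sigma}[S_v^--Q_v^+(a)]_+$.
3. For $v\in Z_\sigma$, set $S_v^+=\max_a\{Q_v^+(a)-\operatorname{pen}(a)\}$, attained at $a_v$.
4. For $z\in Z$, return $V_z^\pm=\operatorname{clip}\sum_{v\in Z_\sigma}\big([c_\sigma(z,v)]_+S_v^\pm-[-c_\sigma(z,v)]_+S_v^\mp\big)$.
5. Return an action $\hat a\in\{a_v:v\in Z_\sigma\}$ with the largest width $\omega(a)=\max_{z\in Z}\{Q_z^+(a)-Q_z^-(a)\}$.

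---

**Decision-making.** Each safe weight nominates an action, and FLRL plays the most uncertain nominee. The penalty discourages actions that some safe weight shows to be suboptimal. It serves the same purpose as the elimination step of Xue et al. (2025), while keeping the value estimates Lipschitz in the regression parameters.

**Policy Update.** The backward pass bounds $\langle v,V_h^*(x)\rangle$ directly for safe weights $v$. It obtains bounds for the other weights by interval arithmetic, which enlarges widths by at most $\gamma$.

## 5. Theoretical Guarantees

All statements are under Assumption 1, with $\lambda$ known. Let $\mathfrak R$ be the minimax regret for given $(\Sigma,\lambda,d,H,K)$. It is the infimum of the numbers $R$ for which some algorithm achieves $\max_iR^i(K)\le R$ with probability at least $3/4$ on every instance.

**Theorem 1.** *Suppose $\lambda\rho<1$. If an algorithm has regret $R_{\rm sc}(K)$ for the scalar reward $\langle w,r_h\rangle/\kappa$, then on the same run*
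$$\sum_{i=1}^m[R^i(K)]_+\le\kappa\,R_{\rm sc}(K).$$
*With high probability, this is $\kappa\cdot\widetilde O(\sqrt{d^3H^4K})$ for LSVI-UCB. If rewards are known, it is $\kappa\cdot\widetilde O(\sqrt{d^2H^3K}+d^7H^8)$ for LSVI-UCB++.*

**Remark 1.** The factor $\kappa$ is independent of $H$. It is at least $1/(1-\lambda\rho)$, so it diverges at the threshold. For one order, the leading term of the last bound saves $\sqrt H$ over Xue et al. (2025), but has a larger trade-off factor.

**Theorem 2.** *Run FLRL with a $\gamma$-frame and $\beta=cBHd\sqrt{|Z|\iota}$, where $\iota=\log(2\gamma B|Z|dHK/\delta)$ and $c$ is a large absolute constant. With probability at least $1-\delta$, for all $i\in[m]$,*
$$R^i(K)\le O\Big(\gamma\Lambda^H(\gamma)\,B\,\iota\sqrt{|Z|d^3H^4K}\Big).\tag{2}$$
*With a suitable frame, this is $\widetilde O(H^m\sqrt{d^3H^4K})$ when $\lambda\rho\le1$, and $e^{O(H)}\widetilde O(\sqrt{d^3K})$ for every $\lambda$. The constants in these two bounds depend only on $(\Sigma,\lambda)$.*

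**Theorem 3.** *Let $d\ge8$, $H\ge3$ and $n=\lfloor H/3\rfloor$. Define*
$$\Phi=\begin{cases}\frac12\min\{\kappa,n\},&\lambda\rho<1,\\[2pt] \frac1m\Lambda^n\!\big(1+\frac{\lambda\rho-1}{m}\big),&\lambda\rho\ge1.\end{cases}$$
*If $\Phi\ge4(1+\lambda)m^2$, then*
$$\mathfrak R\ge\frac{\min\{\Phi\sqrt{H^3K},\,K\}}{56(1+\lambda)^2m^2}.$$
*The hard instances have four states, two actions, known rewards, and orders that depend only on the step.*

**Remark 2.** Fix $\Sigma$ and $\lambda$. If $\lambda\rho>1$, then $\Phi$ is exponential in $H$, and the regret is $\Omega(K)$ for all $K\le\Phi^2H^3$. Together with Theorem 2, this shows that regret $\operatorname{poly}(d,H)\cdot\widetilde O(\sqrt K)$ is attainable exactly when $\lambda\rho\le1$. At equality, $\Phi=n/m$, so an extra factor of order $H$ over the single-objective rate is unavoidable. Below the threshold, $\Phi=\kappa/2$ once $n\ge\kappa$. For constant $d$ and large $K$, the bound then matches Theorem 1 jointly in $\kappa$, $H$ and $K$, up to logarithms and $O((1+\lambda)^2m^2)$.

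**Theorem 4.** *Let $m=2$, let $\Sigma$ contain both orders, and let $\lambda\ge1$, $d\ge8$ and $H\ge10$. With $\gamma_\lambda=\lambda+\sqrt{\lambda^2-1}$,*
$$\frac1{32}\min\Big\{\gamma_\lambda^{H-3}\sqrt K,\ \frac K\lambda\Big\}\le\mathfrak R\le\gamma_\lambda^H\cdot\widetilde O\big(\sqrt{d^3H^8K}\big).$$

**Remark 3.** As $\lambda\downarrow1$, we have $\log\gamma_\lambda\sim\sqrt{2(\lambda-1)}$. The transition is therefore abrupt: at $\lambda=1.01$, the exponential base already exceeds $1.15$.

**Complexity Analysis.** FLRL solves $2|Z|H$ regressions per episode and evaluates Algorithm 2 only at observed states. Given the frame, its running time is polynomial in $d,H,K,|\mathcal A|$ and $|Z|$. All our frames satisfy $|Z|\le m(|\Sigma|+1)$.

## 6. Challenges and Key Techniques

### 6.1. Challenges

**Loss of a Common Scalarization.** The reduction in Theorem 1 needs one weight that penalizes every nonzero gap under every order.

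**Example 1.** *With two objectives, the gaps $(1,-\lambda)$ and $(-\lambda,1)$ are each allowed by one order. At $\lambda=1$, the only common safe weights are multiples of $(1,1)$, and they treat both gaps as ties. For $\lambda>1$, the only common safe weight is zero.*

Using different weights at different steps multiplies errors by $\gamma$ per step. A polynomial bound at the threshold therefore needs frames with $\gamma$ very close to one.

**One-sided Regret.** Showing that $V^*$ is hard to estimate does not give a lower bound. The learner may ignore the priorities, and one policy might dominate the optimal values of all plausible models. We must exclude every such policy, and every mixture of policies.

### 6.2. Key Techniques

Safe weights restore the Bellman optimality equation, one state at a time.

**Lemma 1.** *If $v\in W_\sigma$ and $u\in C_\sigma$, then $\langle v,u\rangle\ge\sum_j[u_j]_+\langle v,g^\sigma_j\rangle\ge0$. In particular, $\langle v,V_h^*(x)\rangle=\max_a\langle v,Q_h^*(x,a)\rangle$ for all $v\in W_{\sigma_h(x)}$.*

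**Lemma 2.** *If $\lambda\rho<1$, then $w\ge\mathbf 1$ and $\langle w,g_j^\sigma\rangle\ge1$ for all $j\in[m]$ and $\sigma\in\Sigma$.*

The next lemma shows that the width of the played action controls both its gap and the uncertainty passed backward.

**Lemma 3.** *Suppose the inputs of Algorithm 2 at $(x,h)$ satisfy $Q_z^-(a)\le\langle z,Q^*_h(x,a)\rangle\le Q_z^+(a)$ for all $z$ and $a$. Then, for all $z\in Z$,*
$$V_z^-\le\langle z,V^*_h(x)\rangle\le V_z^+,\qquad V_z^+-V_z^-\le\gamma\,\omega(\hat a),\qquad\|\Delta_h(x,\hat a)\|_\infty\le3\gamma\,\omega(\hat a).$$

At the threshold, we construct a basis of safe weights for each order so that every change of basis is triangular with diagonal entries $\pm1$. Rescaling then makes the off-diagonal entries small.

**Lemma 4.** *If $\lambda\rho\le1$, then for every $H$ there is a $(1+1/H)$-frame with $|Z|\le m(|\Sigma|+1)$ and $B=O(H^{m-1})$. The constant depends only on $(\Sigma,\lambda)$.*

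For the lower bounds, we use pairs of vectors that always lie between the previous pair in the current order. Because the order changes, such pairs can still drift far from where they began.

**Definition 4 (Ladder).** *A ladder consists of vectors $(p_t,q_t)_{t=0}^n$ and orders $\sigma_1,\dots,\sigma_n\in\Sigma$, with $p_0=0$ and $q_0\in[0,1]^m$, such that*
$$z-p_{t-1}\in C_{\sigma_t}\quad\text{and}\quad q_{t-1}-z\in C_{\sigma_t}\qquad\text{for }t\in[n],\ z\in\{p_t,q_t\}.\tag{3}$$
*Its size $\ell$ is the maximum of $1$ and all the norms $\|q_{t-1}-z\|_\infty$ in (3).*

A *descent* starts on the $p$-side at level $n$ and chooses a side at each lower level. Moving from the vector $z$ at level $t$ to the $q$-side pays $z-q_{t-1}$. Moving to the $p$-side pays $0$. Each maximal stay on the $q$-side telescopes, so the total payoff is
$$J=\sum_{(s,t]}(p_t-q_s)\quad\text{over some disjoint intervals }(s,t]\subseteq(0,n].\tag{4}$$
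Let $\mathcal J$ be the convex hull of these payoffs. The *conflict* of the ladder is
$$\chi=\min_{J\in\mathcal J}\max_i\big([(p_n)_i]_+-J_i\big).$$
It measures how far every mixture of descents is from dominating both $0$ and $p_n$.

**Lemma 5.** *Let a ladder have length $n$, size $\ell$ and conflict $\chi\ge1$. If $d\ge8$ and $H=n+M+T$ for positive integers $M$ and $T$, then*
$$\mathfrak R\ge\frac{\chi-1}4\min\Big\{T\sqrt{MK},\ \frac K\ell\Big\}.$$

## 7. Conclusion and Future Work

A bounded trade-off permits regret polynomial in the horizon exactly when $\lambda\rho\le1$. A single ranking is the only case in which every $\lambda$ is allowed, since a second ranking already forces $\lambda\le1$.

Two quantitative questions remain. Our bounds do not determine the degree of the polynomial at the threshold. Above the threshold, they determine the exponential base only for two objectives.

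## A. Proof of Theorem 1

Lemmas 1 and 2 give $\sum_i[u_i]_+\le\langle w,u\rangle$ for every gap vector $u$. By Eq. (1) and the sublinearity of $[\cdot]_+$,
$$\sum_i[R^i(K)]_+\le\sum_{k=1}^K\big\langle w,(V_1^*-V_1^{\pi_k})(x_{k,1})\big\rangle .$$
Since $w$ is safe for every order, Lemma 1 shows that $\langle w,V^*\rangle/\kappa$ is the optimal value of the scalar MDP. The right side is therefore $\kappa R_{\rm sc}(K)$. The scalar reward is a convex combination of the $r^i_h$, so this is a linear MDP with rewards in $[0,1]$. The bounds quoted in Section 2.1 apply. $\square$

## B. Proof of Theorem 2

**Concentration.** For fixed $h$, $z$ and sign, the function $V^\pm_{h,z}$ is determined by two kinds of parameters. These are $2|Z|$ vectors of norm at most $2BHK$, and the positive semidefinite matrix $\beta^2U_{k,h}^{-1}$, of Frobenius norm at most $\beta^2\sqrt d$.

Change each vector by at most $\xi/2$ and the matrix by at most $\xi^2/4$. Then each $Q^\pm$ changes by at most $\xi$. Hence $S^-$, $\operatorname{pen}$, $S^+$ and $V^\pm$ change by at most $\xi$, $2\xi$, $3\xi$ and $3\gamma\xi$, respectively. Taking $\xi=1/(3\gamma K)$ gives a uniform $(1/K)$-cover of size $\mathcal N$, where
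$$\log\mathcal N\le2|Z|d\log(1+24\gamma BHK^2)+d^2\log(1+72\gamma^2\beta^2\sqrt dK^2)=O\big(|Z|d^2(\iota+\log c)\big).$$

Fix $V=V^\pm_{h+1,z}$ and put $\bar\psi=\sum_iz_i\theta_h^i+\int V\,d\mu_h$. Then $\|\bar\psi\|\le2BH\sqrt d$, and
$$\hat\psi^\pm_{h,z}-\bar\psi=U_{k,h}^{-1}\Big(-\bar\psi+\sum_{\tau<k}\phi_{\tau,h}\big(V(x_{\tau,h+1})-\mathbb P_hV(x_{\tau,h},a_{\tau,h})\big)\Big).$$
Apply Lemma 6 with a union bound over the $2H|Z|$ function classes. With probability at least $1-\delta/2$, every such sum has $U_{k,h}^{-1}$-norm $O(BHd\sqrt{|Z|(\iota+\log c)})$. For large $c$, Cauchy–Schwarz gives, in every episode and at every $(x,a)$,
$$\big|\langle\phi,\hat\psi^\pm_{h,z}\rangle-\langle z,r_h\rangle-\mathbb P_hV^\pm_{h+1,z}\big|\le b_h.\tag{5}$$

**Regret.** Assume Eq. (5). If $V^\pm_{h+1,z}$ enclose $\langle z,V^*_{h+1}\rangle$, then $Q^\pm_{h,z}$ enclose $\langle z,Q_h^*\rangle$, which lies in $[0,BH]$. By backward induction, Lemma 3 applies at every state and step.

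Let $\omega_h(x)$ be the width of $\pi_k(x,h)$, with $\omega_{H+1}=0$. Clipping does not increase widths, so Eq. (5) and Lemma 3 give
$$\omega_h(x)\le\big(4b_h+\gamma\,\mathbb P_h\omega_{h+1}\big)(x,\pi_k(x,h)).$$
By Eq. (1) and Lemma 3, each coordinate of the regret in episode $k$ is at most
$$3\gamma\sum_h\mathbb E_{\pi_k}\omega_h(x_h)\le12\gamma\Lambda^H(\gamma)\,\beta\;\mathbb E_{\pi_k}\sum_h\|\phi(x_h,a_h)\|_{U_{k,h}^{-1}}.$$
The last sum lies in $[0,H]$. By the Azuma–Hoeffding inequality and Lemma 7, with probability at least $1-\delta/2$ its conditional expectations add up over $k$ to at most
$$H\sqrt{2dK\log(1+K)}+H\sqrt{2K\log(2/\delta)}.$$
This proves Eq. (2).

**Choice of frame.** If $\lambda\rho\le1$, use Lemma 4, for which $\gamma\Lambda^H(\gamma)\le eH$. For arbitrary $\lambda$, the columns of $(I-\lambda A_\sigma)^{-1}$ form a basis contained in $W_\sigma$. The union of these bases with the unit vectors is a frame whose parameters depend only on $(\Sigma,\lambda)$. $\square$

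## C. Proof of Theorem 3

**A sequence of trades.** Fix $A\in\mathcal P$, with row $j$ taken from the order $\sigma^{(j)}$. Write $g_j=g_j^{\sigma^{(j)}}$ and start from $y_0=\mathbf 1$. At each step $t\in[n]$, choose an objective $j_t$ and set
$$\alpha_t=(y_{t-1})_{j_t},\qquad y_t=y_{t-1}-\alpha_tg_{j_t}.$$
This sets coordinate $j_t$ to zero and decreases no other coordinate, so $y_t\ge0$. We first choose $A$ and the $j_t$ so that $F=\sum_t\alpha_t\ge\Phi$.

*Case $\lambda\rho<1$.* Take $A=A_\star$, so that $\langle w,g_j\rangle=1$ for every $j$. Let $j_t$ be a largest coordinate of $y_{t-1}$. The quantity $\langle w,y_t\rangle$ starts at $\kappa$ and decreases at step $t$ by $\alpha_t\ge\langle w,y_{t-1}\rangle/\kappa$. Thus
$$F=\kappa-\langle w,y_n\rangle\ge\kappa(1-e^{-n/\kappa})\ge\tfrac12\min\{\kappa,n\}.$$

*Case $\lambda\rho\ge1$.* Take $A$ with spectral radius $\rho$. By the Perron–Frobenius theorem, $Av=\rho v$ for some $v\ge0$ with $\|v\|_1=1$. Put $\eta=\lambda\rho-1$, so that $\langle v,g_j\rangle=-\eta v_j$. Let $j_t$ maximize $v_j(y_{t-1})_j$. Then
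$$\alpha_t\ge v_{j_t}\alpha_t\ge\frac{\langle v,y_{t-1}\rangle}m,\qquad\langle v,y_t\rangle\ge\Big(1+\frac\eta m\Big)\langle v,y_{t-1}\rangle .$$
Since $\langle v,y_0\rangle=1$, we obtain $F\ge\Lambda^n(1+\eta/m)/m$.

**The ladder.** Let $f_j=\sum_{t:j_t=j}\alpha_t$. Summing the coordinates of $y_n\ge0$ gives
$$F-m\le\lambda\sum_jf_j(A\mathbf 1)_j .$$
As $F>m$, some objective $j^\circ$ has a nonzero row in $A$ and satisfies $f:=f_{j^\circ}\ge(F-m)/(\lambda m^2)$.

Set $p_0=0$, $q_0=\mathbf 1$, $\sigma_t=\sigma^{(j_t)}$, and
$$(p_t,q_t)=\begin{cases}(p_{t-1}+\alpha_tg_{j_t},\ q_{t-1}),&j_t=j^\circ,\\ (p_{t-1},\ q_{t-1}-\alpha_tg_{j_t}),&j_t\ne j^\circ.\end{cases}$$
Then $q_t-p_t=y_t$. Each difference in Eq. (3) is one of $0$, $\alpha_tg_{j_t}$, $y_{t-1}$ and $y_t$, all of which lie in $C_{\sigma_t}$. So this is a ladder. Since $\|y_t\|_\infty\le1+\lambda F$ and $F\ge1$, its size is at most $(1+\lambda)F$.

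**The conflict.** We have $p_t-q_s\le p_t-p_s$. The increments of $p$ are nonnegative multiples of $g_{j^\circ}$ that sum to $p_n=fg_{j^\circ}$. By Eq. (4), every $J\in\mathcal J$ therefore satisfies $J\le\vartheta fg_{j^\circ}$ for some $\vartheta\in[0,1]$. Consider coordinate $j^\circ$ and any coordinate $i$ with $A_{j^\circ i}=1$. They give
$$\chi\ge\min_{\vartheta\in[0,1]}\max\{(1-\vartheta)f,\ \vartheta\lambda f\}=\frac{\lambda f}{1+\lambda}\ge\frac{F-m}{(1+\lambda)m^2}.$$
Since $F\ge4(1+\lambda)m^2$, it follows that $\chi-1\ge F/(2(1+\lambda)m^2)$.

Apply Lemma 5 with $M=n\ge H/5$ and $T=H-2n\ge H/3$. Then $T\sqrt M\ge H^{3/2}/7$, and
$$\mathfrak R\ge\frac1{8(1+\lambda)m^2}\min\Big\{\frac F7\sqrt{H^3K},\ \frac K{1+\lambda}\Big\}.$$
The theorem follows from $F\ge\Phi$. $\square$

## D. Proof of Theorem 4

**Upper bound.** Let $s=\sqrt{\lambda^2-1}$ and $\bar s=s+1/H$. Take
$$Z=\{e_1,e_2,z_1,z_2\},\qquad z_1=(\lambda,1)/\bar s,\qquad z_2=(1,\lambda)/\bar s .$$
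For the order $1\succ2$, both $e_1$ and $z_1$ are safe, and
$$e_2=\bar s\,z_1-\lambda e_1,\qquad z_2=\lambda z_1-(s^2/\bar s)\,e_1 .$$
The other order is symmetric. Hence $Z$ is a $\gamma$-frame with $\gamma=\lambda+\bar s=\gamma_\lambda+1/H$, and $\gamma\Lambda^H(\gamma)\le eH\gamma_\lambda^H$. Also $B\le2H$, because $\lambda+1\le s+2$. Eq. (2) gives the upper bound.

**Lower bound.** Let $\nu_{-1}=0$, $\nu_0=1$ and $\nu_t=2\lambda\nu_{t-1}-\nu_{t-2}$. These are the Chebyshev polynomials of the second kind evaluated at $\lambda$. The sequence is increasing, and
$$\nu_t=\sum_{l=0}^t\gamma_\lambda^{t-2l}\ge\max\{\gamma_\lambda^t,\ t+1\}.$$
Put $y_t=(\nu_t,-\nu_{t-1})$ for even $t$ and $y_t=(-\nu_{t-1},\nu_t)$ for odd $t$. Define
$$p_t=\tfrac12(y_0-y_t),\qquad q_t=\tfrac12(y_0+y_t).$$
Let $\sigma_t$ be $1\succ2$ for odd $t$ and $2\succ1$ for even $t$.

The differences in Eq. (3) are $\frac12(y_{t-1}\pm y_t)$. For odd $t$, they equal
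$$\big(0,\ \lambda\nu_{t-1}-\nu_{t-2}\big)\qquad\text{and}\qquad\nu_{t-1}(1,-\lambda),$$
and both lie in $C_{\sigma_t}$. For even $t$, the coordinates are exchanged. So this is a ladder of size at most $\lambda\nu_{n-1}$.

Every $y_t$ has positive coordinate sum, and $p_t-q_{t'}=-\frac12(y_t+y_{t'})$. By Eq. (4), $J_1+J_2\le0$ for all $J\in\mathcal J$. One coordinate of $p_n$ is at least $\nu_{n-1}/2$. Averaging over the two coordinates gives $\chi\ge\nu_{n-1}/4$.

Take $n=H-2$ and $M=T=1$. Then $\nu_{n-1}\ge8$, so $\chi-1\ge\nu_{n-1}/8$. Lemma 5 completes the proof. $\square$

## E. Proofs of Lemmas 1 and 2

**Lemma 1.** For $u\in C_\sigma$, we have $u_i\ge[u_i]_+-\lambda\sum_{j\succ_\sigma i}[u_j]_+$. This is trivial if $u_i\ge0$, and it follows from the definition of $C_\sigma$ otherwise. In vector form, $u\ge\sum_j[u_j]_+g_j^\sigma$. Taking the inner product with $v\ge0$ proves the first claim. For the second, take $u=\Delta_h(x,a)$, which vanishes at $a=\pi_*(x,h)$. $\square$

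**Lemma 2.** We use the standard policy-improvement argument. For $A\in\mathcal P$, the Neumann series gives $(I-\lambda A)^{-1}\ge I$ entrywise, so $w\ge\mathbf 1$.

Suppose $\langle w,g_j^\sigma\rangle=1-\xi$ with $\xi>0$. Replace row $j$ of $A_\star$ by row $j$ of $A_\sigma$ to obtain $A'\in\mathcal P$. Then $(I-\lambda A')w=\mathbf 1-\xi e_j$, so
$$(I-\lambda A')^{-1}\mathbf 1=w+\xi(I-\lambda A')^{-1}e_j .$$
This vector has coordinate sum at least $\kappa+\xi$, contradicting the definition of $\kappa$. $\square$

## F. Proof of Lemma 3

Write $a_*=\pi_*(x,h)$. For $v\in Z_\sigma$, Lemma 1 gives
$$S_v^-\le\langle v,V_h^*(x)\rangle\le Q_v^+(a_*).$$
Thus $\operatorname{pen}(a_*)=0$, and so $S_v^+\ge\langle v,V_h^*(x)\rangle$. Expanding $z$ in $Z_\sigma$ proves the first claim. Clipping is harmless because $\langle z,V_h^*(x)\rangle\in[0,BH]$.

Next,
$$0\le S_v^+-S_v^-\le Q_v^+(a_v)-\operatorname{pen}(a_v)-Q_v^-(a_v)\le\omega(\hat a)-\operatorname{pen}(a_v).$$
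Therefore $S_v^+-S_v^-\le\omega(\hat a)$, which proves the second claim. The same display bounds the penalty of every nominee, including $\hat a$, by $\omega(\hat a)$. Hence, for $v\in Z_\sigma$,
$$0\le\langle v,\Delta_h(x,\hat a)\rangle\le(S_v^+-S_v^-)+\big(S_v^--Q_v^+(\hat a)\big)+\big(Q_v^+(\hat a)-Q_v^-(\hat a)\big)\le3\omega(\hat a).$$
Expanding each $e_i$ in $Z_\sigma$ proves the third claim. $\square$

## G. Proof of Lemma 4

Let $D_\sigma$ be the convex cone generated by $g_1^\sigma,\dots,g_m^\sigma$. Its dual cone is $W_\sigma$. If $u=\sum_j\alpha_jg_j^\sigma$, then
$$u_i=\alpha_i-\lambda\sum_{j\succ_\sigma i}\alpha_j.\tag{6}$$
In particular, if $u$ vanishes on a top segment of $\sigma$, then so does $\alpha$.

**Step 1: A common test direction.** We claim that every nonzero subspace $L\subseteq\mathbb R^m$ admits a vector $v\notin L^\perp$ with the following property. For each $\sigma\in\Sigma$, the functional $\langle v,\cdot\rangle$ is either nonnegative on all of $D_\sigma\cap L$ or nonpositive on all of it.

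Let $X$ be the set of coordinates that do not vanish identically on $L$. Take $\lambda_n\uparrow\lambda$ with $0<\lambda_n<\lambda$. Since $\lambda_n\rho<1$, Lemma 2 provides positive vectors $w^{(n)}$ with $w^{(n)}\ge\lambda_nA_\sigma w^{(n)}$ for all $\sigma\in\Sigma$. Rescale them so that $\max_{i\in X}w_i^{(n)}=1$, and pass to a subsequence converging in $[0,\infty]^m$.

Let $Y\supseteq X$ be the set of coordinates with finite limits. Define $\bar w$ to be the limit on $Y$ and zero elsewhere. If $j\in Y$ and $i\prec_\sigma j$, then $w_i^{(n)}\le w_j^{(n)}/\lambda_n$, so $i\in Y$. Consequently, the complement of $Y$ is a top segment of every order, and
$$\langle\bar w,g_j^\sigma\rangle\ge0\qquad\text{for all }j\in Y,\ \sigma\in\Sigma.\tag{7}$$

Take $u=\sum_j\alpha_jg_j^\sigma\in D_\sigma\cap L$, where $\alpha\ge0$. Since $u$ vanishes outside $Y$, so does $\alpha$. Eq. (7) then gives $\langle\bar w,u\rangle\ge0$. If $\bar w\notin L^\perp$, we may take $v=\bar w$.

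Otherwise, every such $u$ satisfies $\alpha_j\langle\bar w,g_j^\sigma\rangle=0$ for all $j$. Choose $i\in X$ with $\bar w_i=1$, and take $v=e_i\notin L^\perp$. For each $\sigma$, there are two cases.

- If $\langle\bar w,g_i^\sigma\rangle>0$, then $\alpha_i=0$. Eq. (6) gives $u_i\le0$ throughout $D_\sigma\cap L$.
- If $\langle\bar w,g_i^\sigma\rangle=0$, then $\lambda\sum_{l\prec_\sigma i}\bar w_l=1$. By Eq. (7), every $j\in Y$ above $i$ has $\bar w_j\ge\lambda+1>1$. So no objective above $i$ belongs to $X$. Both $u$ and $\alpha$ therefore vanish above $i$, and $u_i=\alpha_i\ge0$ throughout $D_\sigma\cap L$.

This proves the claim.

**Step 2: Triangular bases.** Start with $E_0=\{0\}$. For $l=1,\dots,m$, apply Step 1 to $L=E_{l-1}^\perp$. This gives $v_l\notin E_{l-1}$, and we set $E_l=E_{l-1}+\mathbb Rv_l$.

By Farkas' lemma, the dual of the polyhedral cone $D_\sigma\cap E_{l-1}^\perp$ is $W_\sigma+E_{l-1}$. It contains $v_l$ or $-v_l$. Hence, for a suitable sign, there exists
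$$z_{l,\sigma}\in W_\sigma\cap(\pm v_l+E_{l-1}).$$
For each $\sigma$, the vectors $z_{1,\sigma},\dots,z_{l,\sigma}$ form a basis of $E_l$. For any $\sigma,\sigma'\in\Sigma$, we can therefore write
$$z_{l,\sigma'}=\pm z_{l,\sigma}+\sum_{l'<l}\zeta_{l'}z_{l',\sigma}.\tag{8}$$

**Step 3: Rescaling.** Let $C_0\ge1$ bound $\|\zeta\|_1$ in all the expansions (8). Let it also bound the $\ell_1$-norm of the coefficients of every $e_i$ in every basis $(z_{l,\sigma})_l$. None of these objects depends on $H$. Define
$$Z=\{e_1,\dots,e_m\}\cup\{C_0(C_0H)^{m-l}z_{l,\sigma}:\ l\in[m],\ \sigma\in\Sigma\}.$$
In each rescaled basis, the coefficients of $e_i$ have $\ell_1$-norm at most $1$. Rescaling multiplies $\zeta_{l'}$ by $(C_0H)^{l'-l}\le1/(C_0H)$, so the coefficients in Eq. (8) have $\ell_1$-norm at most $1+1/H$. Finally, $Z\subset\mathbb R_+^m$ and $B=O(H^{m-1})$. $\square$

## H. Proof of Lemma 5

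**The instances.** Put
$$\epsilon=\tfrac14\min\{T\sqrt{M/K},\ 1/\ell\}.$$
The states are $\mathsf p,\mathsf q,\mathsf{win},\mathsf{lose}$, and there are two actions. Every episode starts at $\mathsf p$. Unspecified transitions are self-loops, and unspecified rewards are zero. An episode has three phases.

1. *The first $n$ steps.* Step $h$ represents level $t=n+1-h$ and uses the order $\sigma_t$. Let $z=p_t$ at $\mathsf p$ and $z=q_t$ at $\mathsf q$. From either state, action 1 leads to $\mathsf p$ with reward $\frac12\mathbf 1$. Action 2 leads to $\mathsf q$ with reward $\frac12\mathbf 1+\epsilon(z-q_{t-1})$.
2. *The next $M$ steps.* At $\mathsf q$, action 1 waits. Action 2 tosses a coin and leads to $\mathsf{win}$ or $\mathsf{lose}$.
3. *The last $T$ steps.* The reward is $q_0$ at $\mathsf{win}$, and $q_0/2$ at $\mathsf p$ and $\mathsf q$.

The last two phases use any fixed order in $\Sigma$. In the *null* instance, all coins are fair. Each of the $M$ *alternatives* raises the winning probability at one step to $\frac12+\epsilon/T$. All rewards lie in $[0,1]^m$ and are common to the instances. One-hot features give linear MDPs with $d=8$, and padding with zeros handles larger $d$.

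**Optimal values and Assumption 1.** After the first phase, all values are nonnegative multiples of $q_0\ge0$, so all gaps lie in $\mathbb R^m_+$. Gaps at $\mathsf{win}$ and $\mathsf{lose}$ are always zero.

At level $t$, subtract the common constant $\frac t2\mathbf 1+\frac T2q_0$ from the values at $\mathsf p$ and $\mathsf q$. We claim that the optimal values at $(\mathsf p,\mathsf q)$ are then $(0,0)$ in the null instance, and $(\epsilon p_t,\epsilon q_t)$ in every alternative. This holds at level $0$, which is step $n+1$. Given the claim at level $t-1$, the action values at level $t$ are:

| Instance | Action 1 | Action 2 |
|---|---|---|
| Null | $0$ | $\epsilon(z-q_{t-1})$ |
| Alternative | $\epsilon p_{t-1}$ | $\epsilon z$ |

By Eq. (3), action 1 is optimal in the null instance and action 2 is optimal in the alternatives. In both cases, the other action's gap lies in $C_{\sigma_t}$. This proves the claim and verifies Assumption 1.

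**Regret.** Each policy determines a descent, or a mixture of descents if it is randomized. Let $\bar J\in\mathcal J$ be the average of the expected payoffs of $\pi_1,\dots,\pi_K$. After the first phase, a policy gains nothing over the subtracted constant in the null instance. It gains at most $\epsilon q_0\le\epsilon\mathbf 1$ in an alternative. Hence
$$R^i(K)=-\epsilon K\bar J_i\ \ \text{(null)},\qquad R^i(K)\ge\epsilon K\big((p_n)_i-\bar J_i-1\big)\ \ \text{(alternative)}.$$
Let $\mathcal E=\{\max_i(-\bar J_i)\ge\chi\}$. By the definition of $\chi$, we have $\max_i((p_n)_i-\bar J_i)\ge\chi$ on $\mathcal E^c$. Thus $\max_iR^i(K)\ge(\chi-1)\epsilon K$ holds on $\mathcal E$ in the null instance, and on $\mathcal E^c$ in every alternative.

**Indistinguishability.** At most one coin is tossed per episode. So some coin is tossed at most $K/M$ times in expectation in the null instance. Let $P_0$ and $P_1$ be the laws of the interaction under the null instance and under the alternative that biases this coin. Since $\epsilon/T\le1/4$, the chain rule gives
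$$\mathrm{KL}(P_0\|P_1)\le-\frac K{2M}\log\Big(1-\frac{4\epsilon^2}{T^2}\Big)\le\frac{4K\epsilon^2}{MT^2}\le\frac14 .$$
By Pinsker's inequality, $P_0(\mathcal E)+P_1(\mathcal E^c)\ge1-1/\sqrt8>1/2$. On one of the two instances, therefore, $\max_iR^i(K)\ge(\chi-1)\epsilon K$ with probability greater than $1/4$. $\square$

## I. Auxiliary Lemmas

In both lemmas, $\phi_\tau\in\mathbb R^d$, $\|\phi_\tau\|\le1$ and $U_k=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$.

**Lemma 6** (Jin et al., 2020, Lemma D.4). *Let $(x_\tau)$ be adapted to a filtration $(\mathcal F_\tau)$, and let $\phi_\tau$ be $\mathcal F_{\tau-1}$-measurable. Let $\mathcal V$ be a class of functions bounded in absolute value by $D$, with a uniform $\varepsilon$-cover of size $\mathcal N$. With probability at least $1-\delta$, for all $k\ge1$ and $V\in\mathcal V$,*
$$\Big\|\sum_{\tau<k}\phi_\tau\big(V(x_\tau)-\mathbb E[V(x_\tau)|\mathcal F_{\tau-1}]\big)\Big\|^2_{U_k^{-1}}\le4D^2\Big(\frac d2\log(k+1)+\log\frac{\mathcal N}\delta\Big)+8k^2\varepsilon^2 .$$

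**Lemma 7** (Abbasi-Yadkori et al., 2011, Lemma 11). *For every $K\ge1$,*
$$\sum_{k=1}^K\|\phi_k\|^2_{U_k^{-1}}\le2d\log(1+K).$$
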